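\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\del}{\operatorname{del}}

\begin{document}

\title{Coded Computing on General Dataflows with Limited Resources: Allocation and a Factor-Two Barrier for Black-Box Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded distributed computing (CDC) turns an $m$-fold storage budget into an $m$-fold reduction of the traffic of one shuffle. Many jobs, however, are directed acyclic graphs of shuffles, in which every copy of a task must itself be supplied with inputs. We study the allocation of limited storage and servers for an arbitrary dataflow of this kind. We assume black-box tasks, all-to-all shuffles over a shared link, long intermediate values and, for achievability, many tasks per stage. When no server runs more than a fraction $p$ of a stage, we determine the minimum communication load and execution time of every dataflow within a factor $(1-p)^3$. The converse allows data-dependent task assignments, interaction, and coding across shuffles. We then solve the worst case in the many-server limit $p\to0$. For integer $m$, the worst-case normalized load is exactly $m/(2m-1)$, compared with $1/m$ for one shuffle, so the guaranteed coding gain is below two. For dataflows of depth at most $J$, it is $\frac12(1-\ln\ln m/\ln J)^++o(1)$ as $m\to\infty$. On deep dataflows the factor-two barrier persists for every fixed $p<1$.
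\end{abstract}

\section{Introduction}

Distributed computing systems such as Dryad and Spark \cite{Dryad,Spark} represent a job as a directed acyclic graph. Its vertices are stages of parallel tasks, and its edges are data shuffles, which often dominate the running time. For a job with one shuffle, this cost can be reduced substantially by repeating tasks and multicasting coded messages.

In \cite{Li}, Li \emph{et al.} showed that mapping each file at $r$ servers divides the communication load of MapReduce by $r$. To serve jobs with several rounds, they also introduced cascaded CDC, where each output is computed at $s$ servers. Yu \emph{et al.} \cite{Yu} minimized the execution time when servers are abundant. Cao \emph{et al.} \cite{Cao} studied limited servers and storage, for cascaded jobs with a weakly symmetric Reduce assignment. Further cascaded designs appear in \cite{Woolsey,Cheng,Zhang}. All these results concern a single shuffle, with $s$ given in advance. Multistage jobs were listed as a future direction in \cite{Li}, and an achievable scheme for layered graphs was given in \cite{Multi}. We know of no converse for general dataflows.

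This paper takes up the allocation problem of \cite{Cao} for the entire job. Suppose that the storage allows $m$ copies of a task on average. We ask: 1) how many copies should each stage receive, and on which servers? 2) how much is coding guaranteed to save? 3) which dataflows admit a large saving? We answer these questions for black-box tasks and all-to-all shuffles on a shared link, with long intermediate values and many tasks per stage. Let $p$ be the largest fraction of a stage that one server may run.

First, we reduce the design problem, within a factor $(1-p)^3$, to the choice of replication factors (Theorem~\ref{th:main}). Second, we show that as $p\to0$ the worst-case coding gain is exactly $2-1/m$ for integer $m$, and we find its dependence on the depth $J$ (Theorem~\ref{th:worst}). To guarantee a gain $2/(1-\theta)$ with $0<\theta<1$ at large depth, the storage must grow as $m=\exp(J^{\theta+o(1)})$. We also construct dataflows on which any coded scheme can be replaced by an uncoded scheme without repetition, at twice the load plus a vanishing fraction of the data volume, whatever $p$ is (Theorem~\ref{th:uncoded}). Third, for $p$ bounded away from one, the gain tends to infinity with $m$ exactly when deleting a vanishing fraction of the shuffle volume leaves depth $o(\ln m)$ (Corollary~\ref{co:depth}).

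Several tools come from earlier work. Each individual shuffle uses the code of \cite{Li}. Lemma~\ref{le:sets} extends the data exchange bound of \cite{Li,Yu,Umbrella} to adaptive computation, using an inequality for interactive communication as in \cite{CN}. Our choice of replication factors adapts Valiant's depth reduction \cite{Valiant}; graphs that resist depth reduction go back to \cite{EGS}. Acyclic graphs on which no ordering with few levels is much better than a random one appear in \cite{CMM,GMR}. Lemma~\ref{le:hilbert} is a version of that phenomenon with a sharp leading constant, and uses the Hilbert matrix as in \cite{KP}. The rounding in Theorem~\ref{th:uncoded} is min-wise hashing \cite{Broder}.

\section{Problem Formulation}

A \emph{dataflow} is a finite directed acyclic graph $G=(\mathcal V,\mathcal E)$ with at least one edge and a positive rational \emph{volume} $w_e$ on each edge. Its total volume is $W\triangleq\sum_e w_e$. Its \emph{depth} is the largest number of edges on a directed path. We write $x^+\triangleq\max\{x,0\}$.

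Each vertex is a \emph{stage} of $N$ tasks. For every edge $e=(u,v)$, each task of $u$ produces a separate intermediate value of $w_eV$ bits for each task of $v$. A task is an arbitrary function from its incoming values to its outgoing values. A task of a source stage takes no argument and reads its own input file. A task of a sink stage produces an output value of $V$ bits. A \emph{job} is a choice of all these functions and files. For a single edge, the two stages are Map and Reduce.

The job is executed by the servers $\mathcal K\triangleq\{1,\dots,K\}$, which may interleave the following operations in any order.

\subsubsection{Computation}
A server may \emph{run} a task on an argument of its choice and obtain the result privately. This is its only access to the task, which is what we mean by a black box. A run requires the server to hold the input of the task. We therefore impose the storage constraint of \cite{Cao} on each stage: all servers together make at most $M=mN$ runs of that stage, where $m\ge1$.

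\subsubsection{Shuffle}
A server may broadcast a bit over a shared noiseless link. The previous bits and a shared random string determine the next sender and the end of the communication. Every other action of a server is a function of these and of the results of its own earlier runs.

\subsubsection{Output}
For every sink task, at least one server declares an output value. For every job, all declared values must be correct with probability at least $1/2$.

\begin{definition}[Computation and Communication Loads]
The tuple $((p_v)_{v\in\mathcal V},L)$ is \emph{achievable} if, for some $N$ and a sequence $V\to\infty$, there are schemes in which each server makes at most $p_vN$ runs of stage $v$, and at most $(L+o(1))N^2V$ bits are broadcast. We call $p_v$ the peak computation load of $v$ and $L$ the communication load.
\end{definition}

\begin{definition}[Execution Time]
For constants $c_v,c_{\rm s}>0$, the execution time of an achievable tuple is
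\begin{equation}
T\triangleq\sum_{v\in\mathcal V}c_vp_v+c_{\rm s}L .
\end{equation}
The infima of $L$ and $T$ over achievable tuples with $\max_vp_v\le p$ are denoted by $L^*(p)$ and $T^*(p)$. The infimum of $T$ without this restriction is $T^*$.
\end{definition}

For a single edge, $T$ is the sequential execution time of \cite{Yu,Cao}. Under the peak constraint the servers make at most $pKN$ runs per stage, so there is no loss in assuming $m\le pK$.

An \emph{uncoded scheme} runs every task at exactly one server, and broadcasts each intermediate value whose producer and consumer are at different servers. If its peak loads are at most $p$, then its load satisfies
\begin{equation}\label{eq:unc}
(1-p)W\le L_{\rm unc}\le W,
\end{equation}
since on each edge a consumer shares its server with at most $pN$ producers. Thus $W/L^*(p)$ is the coding gain when $p$ is small.

\section{Motivation and Examples}

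Suppose that the tasks at the two ends of an edge are spread evenly over the $r$-subsets and the $s$-subsets of $\mathcal K$, respectively. As $K\to\infty$, the load of cascaded CDC \cite{Li} per unit volume tends to
\begin{equation}\label{eq:rs}
\frac{s}{r+s-1}.
\end{equation}
This is near $0$ if $s\ll r$, near $1/2$ if $s=r\gg1$, and near $1$ if $s\gg r$. Repeating a stage therefore helps its outgoing shuffles and harms its incoming ones.

\begin{example}
Consider a path of three stages with unit volumes, $m=16$ and large $K$. The uncoded load is about $2$. The replication factors $(16,1,1)$ give $\frac1{16}+1\approx1.06$, and $(16,16,1)$ give $\frac{16}{31}+\frac1{16}\approx0.58$. The factors $(16,4,1)$ use less storage than the latter and give $\frac4{19}+\frac14\approx0.46$.
\end{example}

\begin{example}
Number the stages $0,\dots,J$ in binary, and suppose that there are edges of all lengths. Fix a bit position. Give a stage a high replication factor if this bit is $0$, and a much lower one otherwise. Edges whose endpoints first differ in this position become almost free, but nothing similar is guaranteed for the other edges. There are only about $\ln m$ well-separated factors between $1$ and $m$, enough to serve about $\log_2\ln m$ of the $\log_2J$ positions. This suggests that the ratio $\ln\ln m/\ln J$ governs the gain.
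\end{example}

The second example motivates a dataflow with about the same volume at every length scale.

\begin{definition}[Harmonic Dataflow]
The dataflow $G_J$ has stages $0,\dots,J$ and an edge $(i,j)$ of volume $1/(j-i)$ for every $i<j$. Its total volume is
\begin{equation}
W=(J+1)h,\qquad h\triangleq\sum_{i=2}^{J+1}\frac1i=\ln J+O(1).
\end{equation}
\end{definition}

\section{Main Results}

Let $\mathcal X$ be the set of families $X=(X_v)_{v\in\mathcal V}$ of independent random variables with values in $\{1,\dots,K\}$ and $\E X_v\le m$. Here $X_v$ represents the number of copies of a random task of stage $v$. Define
\begin{gather}
\Phi(X)\triangleq\sum_{e=(u,v)\in\mathcal E}w_e\,\E\frac{X_v}{X_u+X_v-1},\\
\Phi^*\triangleq\min_{X\in\mathcal X}\Phi(X),\qquad
\Psi^*\triangleq\min_{X\in\mathcal X}\Big\{\sum_vc_v\frac{\E X_v}{K}+c_{\rm s}\Phi(X)\Big\}.
\end{gather}

\begin{theorem}\label{th:main}
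Let $p<1$ and $1\le m\le pK$. For every dataflow,
\begin{equation}
(1-p)^3\Phi^*\le L^*(p)\le\Phi^*,\qquad(1-p)^3\Psi^*\le T^*(p)\le\Psi^*.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:worst}
Let $p<1$ and $1\le m\le pK$.

(a) If $m$ is an integer, then
\begin{equation}
(1-p)^3\frac{m}{2m-1}\le\sup_G\frac{L^*(p)}{W}\le\frac m{2m-1}.
\end{equation}

(b) Let $J\ge2$ and $\theta\triangleq\ln\ln m/\ln J$. As $m\to\infty$, uniformly in $J$, $K$ and $p$,
\begin{equation}
\frac{(1-p-\theta)^+}{2}-o(1)\le\sup_{G\text{ of depth}\,\le J}\frac{L^*(p)}{W}\le\frac{(1-\theta)^+}{2}+o(1).
\end{equation}
\end{theorem}

\begin{theorem}\label{th:uncoded}
Let $K$ and $m\ge1$ be arbitrary. If $((p_v),L)$ is achievable for $G_J$, then some uncoded scheme with peak loads at most $(p_v)$ has
\begin{equation}\label{eq:two}
L_{\rm unc}\le2L+\Delta W,\qquad\Delta\triangleq\frac{3+\ln\big(1+2h(3+\ln m)\big)}{h}.
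\end{equation}
Moreover, for every $\varepsilon>0$ and $J\ge J_0(\varepsilon,m)$, the same holds with $\Delta=\varepsilon$ for a dataflow with $J+1$ stages and only $O_\varepsilon(J\ln\ln(3m))$ edges.
\end{theorem}

\begin{proof}
Achievability in Theorems~\ref{th:main} and~\ref{th:worst} is proved in Section~\ref{se:scheme}. Their converses and Theorem~\ref{th:uncoded} are proved in Section~\ref{se:converse}. The same two sections prove the corollaries below.
\end{proof}

For real $k\ge0$, let $\del_G(k)$ be the least volume of a set of edges whose deletion leaves depth at most $k$.

\begin{corollary}\label{co:depth}
Let $p<1$ and $1\le m\le pK$. For every dataflow, every $0<\eta<1$ and every integer $k\ge1$,
\begin{equation}\label{eq:del}
\frac{(1-p)^3\eta}{8}\,\del_G\!\Big(\frac{\ln(2m)}{\ln(1/\eta)}\Big)\le L^*(p)\le\del_G(k)+\frac{W}{\lfloor m^{1/k}\rfloor}.
\end{equation}
Hence, along any sequence of instances with $m\to\infty$ and $p$ bounded away from $1$, we have $L^*(p)/W\to0$ if and only if deleting edges of volume $o(W)$ leaves depth $o(\ln m)$.
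\end{corollary}

\begin{corollary}\label{co:gp}
Fix $G$, $(c_v)$ and $c_{\rm s}$. As $m\to\infty$ with $K\ge m$, we have $T^*=(1+o(1))\Gamma$, where
\begin{equation}
\Gamma\triangleq\min_{1\le r_v\le m}\Big\{\sum_vc_v\frac{r_v}K+c_{\rm s}\sum_{e=(u,v)}w_e\frac{r_v}{r_u}\Big\}.
\end{equation}
This is a convex program in the real variables $\ln r_v$.
\end{corollary}

\begin{remark}
The upper bounds use all $K$ servers symmetrically and code each shuffle separately. By Theorem~\ref{th:main}, helper servers, asymmetric assignments, adaptivity and coding across shuffles can together improve on these bounds by at most a factor $(1-p)^{-3}$. By Theorem~\ref{th:worst}(a), cascaded CDC with $r=s=m$ is worst-case optimal as $p\to0$.
\end{remark}

\begin{remark}
In \eqref{eq:two}, $\Delta\to0$ whenever $J\to\infty$ and $\ln m\le J^{o(1)}$. By \eqref{eq:unc}, the best coded scheme for $G_J$ then improves on the best uncoded scheme by at most a factor $2+o(1)$, for every fixed $p<1$ and any number of servers. Edges that skip layers are essential here. If every edge joins consecutive layers, deleting the lightest residue class of layers modulo $k+1$ gives $\del_G(k)\le W/(k+1)$, and the gain grows without bound in $m$.
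\end{remark}

\begin{remark}
The exact optimum for $p$ bounded away from zero remains open. The lower bounds hold for every $N$, while the upper bounds need $N$ large compared with $K$. Schemes that exploit the internal structure of tasks, such as linearity or a short internal state, are outside the model.
\end{remark}

\section{General Achievable Scheme}\label{se:scheme}

\subsection{Coding for given replication factors}

Let $X\in\mathcal X$ have rational probabilities. Such families are dense in $\mathcal X$, since we can round the probabilities down and move the excess to the value $1$.

\subsubsection{Task placement}
Choose $N$ so that all the numbers $N\Pr(X_v=r)/\binom Kr$ are integers. Assign that many tasks of stage $v$ to each $r$-subset of $\mathcal K$. Each server receives $N\E X_v/K$ tasks of $v$, and the storage constraint holds. The stages are run in topological order, each after the shuffles on its incoming edges.

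\subsubsection{Shuffle phase}
Fix an edge and a pair $(r,s)$. Consider the intermediate values on this edge whose producer is assigned to an $r$-set $\mathcal T$ and whose consumer is assigned to an $s$-set $\mathcal S$. Values with $\mathcal S\subseteq\mathcal T$ need not be sent. For the others we use the code of \cite{Li}.

Fix $\mathcal U\subseteq\mathcal K$ of size $\ell$, where $r<\ell\le r+s$. For each $r$-subset $\mathcal T$ of $\mathcal U$, concatenate into one block the values with producer set $\mathcal T$ and $\mathcal S\cup\mathcal T=\mathcal U$. By symmetry, these $\binom\ell r$ blocks have a common length $z$.

\textit{a) Encoding:}
Split each block into $r$ equal segments, one for each server of $\mathcal T$. Each $k\in\mathcal U$ is then responsible for $\binom{\ell-1}{r-1}$ segments. It views them as field elements and broadcasts $\binom{\ell-2}{r-1}$ linear combinations, given by a Vandermonde matrix with distinct evaluation points. This is possible for large, suitably divisible $V$.

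\textit{b) Decoding:}
Another server $k'\in\mathcal U$ lacks exactly the $\binom{\ell-2}{r-1}$ segments of $k$ for which $k'\notin\mathcal T$. It cancels the remaining segments and inverts a square Vandermonde matrix. Thus every server of $\mathcal U$ learns all the blocks.

The number of bits sent for $\mathcal U$ is
\begin{equation}
\ell\binom{\ell-2}{r-1}\frac zr=\frac{\ell-r}{\ell-1}\binom\ell rz\le\frac s{r+s-1}\binom\ell rz .
\end{equation}
A fraction $\Pr(X_u=r)\Pr(X_v=s)$ of the values on the edge $(u,v)$ belongs to the pair $(r,s)$. Summing, we achieve $p_v=\E X_v/K\le m/K$ and $L\le\Phi(X)$. This proves the upper bounds of Theorem~\ref{th:main}.

\subsection{Choice of the replication factors}

The \emph{height} of a stage is the number of edges on the longest path ending at it. Heights increase strictly along edges. In this subsection each $X_v$ is a constant $r_v$, and the \emph{cost} of an edge $(u,v)$ is $r_v/(r_u+r_v-1)\le\min\{1,r_v/r_u\}$.

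\subsubsection{Theorem~\ref{th:worst}(a) and Corollary~\ref{co:depth}}
For the former, take $r_v=m$. For the latter, delete edges of volume $\del_G(k)$ so that the depth is at most $k$. Give a stage of height $i$ in the remaining graph the factor $\lfloor m^{1/k}\rfloor^{k-i}$. Deleted edges cost at most $1$, and all others cost at most $1/\lfloor m^{1/k}\rfloor$.

\subsubsection{Corollary~\ref{co:gp}}
If $G$ has depth $J$, the choice $r_v=m^{(J-i)/(2J)}$ at height $i$ shows that $\Gamma\to0$. Hence at a minimizer every ratio $r_v/r_u$ along an edge tends to zero, so $r_u\to\infty$ for every stage $u$ that is not a sink. Rounding all factors down then gives $T^*\le(1+o(1))\Gamma$.

\subsubsection{Theorem~\ref{th:worst}(b)}
For large $m$, put
\[
\Lambda=\ln m,\quad a=\lceil\ln\Lambda\rceil,\quad D=\lceil\log_2(J+1)\rceil,\quad
d=\min\Big\{D,\Big\lfloor\log_2\frac{\Lambda}{(a+1)\ln a}\Big\rfloor\Big\}.
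\]
Write heights with $D$ bits, where position $1$ is the most significant. Choose $b$ uniformly in $\{1,\dots,D\}$, and select $d$ cyclically consecutive positions starting at $b$. These are the positions $b,\dots,b+d_1-1$ and $1,\dots,d_0$, where $d_1=\min\{d,D-b+1\}$ and $d_0=d-d_1\le b-1$.

For a height $i$, let $\mathrm{top}(i)$ be the number formed by its positions $1,\dots,d_0$ (zero if $d_0=0$). Let $\mathrm{mid}(i)$ be the number formed by the positions $b,\dots,b+d_1-1$, and let $\mathrm{pre}(i)$ be the string in the positions before $b$. For each such string draw an independent offset $U$, uniform on $\{0,\dots,a2^{d_1}-1\}$. Define
\begin{equation}
g(i)=(a+1)2^{d_1}\,\mathrm{top}(i)+\mathrm{mid}(i)+U_{\mathrm{pre}(i)} .
\end{equation}
The last two terms sum to less than $(a+1)2^{d_1}$, so $0\le g(i)<k\triangleq(a+1)2^d$. Give each stage of height $i$ the factor $a^{k-g(i)}$. It lies in $[a,m]$ because $k\ln a\le\Lambda$.

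Consider an edge with heights $i<j$, and let $t$ be the first position in which they differ.
\begin{itemize}
\item Suppose that $t$ is selected, which has probability $d/D$. Then either $\mathrm{top}(i)<\mathrm{top}(j)$, or the prefixes agree and $\mathrm{mid}(i)<\mathrm{mid}(j)$. In both cases $g(i)<g(j)$, and the cost is at most $1/a$.
\item If $t\ge b+d_1$, then $g(i)=g(j)$, and the cost is at most $1/2+1/a$.
\item If $d_0<t<b$, then $\mathrm{top}(i)=\mathrm{top}(j)$, and the offsets $U$ of $i$ and $U'$ of $j$ are independent. Hence $\Pr(g(i)\ge g(j))\le\Pr(U'-U<2^{d_1})\le1/2+1/a$, and the expected cost is at most $1/2+2/a$.
\end{itemize}
Some realization of $b$ and the offsets therefore satisfies
\begin{equation}
\frac\Phi W\le\frac12\Big(1-\frac dD\Big)+\frac2a .
\end{equation}
If $d=D$, this is $o(1)$. Otherwise $d=\log_2\Lambda-O(\ln\ln\Lambda)$ and $d<D=\log_2J+O(1)$, so $d/D=\theta+O(\ln\ln\Lambda/\ln\Lambda)$. This proves the upper bound of Theorem~\ref{th:worst}(b).

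\section{Converse Proof}\label{se:converse}

\subsection{Lower bound on the communication load}

We first extract a fixed task assignment from an arbitrary scheme.

\begin{lemma}\label{le:sets}
Let $((p_v),L)$ be achievable. Then each task can be given a nonempty set of servers so that the following holds. Let $\mathcal A_v$ be the set of a uniformly random task of stage $v$, drawn independently for different stages. Then $\Pr(k\in\mathcal A_v)\le p_v$ for all $k\in\mathcal K$, $\E|\mathcal A_v|\le m$, and, with $0/0=0$,
\begin{equation}\label{eq:sets}
L\ge\sum_{e=(u,v)}w_e\,\E\frac{|\mathcal A_v\setminus\mathcal A_u|}{|\mathcal A_u\cup\mathcal A_v|-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $x$ be any list of all intermediate and output values. Define a job in which each task returns its outgoing values in $x$ when run on its incoming values in $x$, and returns zeros on any other argument. Call a run of the first kind \emph{genuine}. The correct outputs of this job are those listed in $x$. Fix the shared random string so that the scheme succeeds for at least half of all $x$.

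The \emph{pattern} of an execution records, for each server, the sequence of tasks that it runs and which of these runs are genuine. There are at most $|\mathcal V|M$ runs, so the number of patterns is bounded independently of $V$. Hence the successful $x$ with some common pattern form a set $\Omega$ of density at least $2^{-C}$, where $C$ does not depend on $V$. Passing to a subsequence, we may use the same pattern for all $V$. Let $x$ be uniform on $\Omega$. For any set $I$ of values, of total length $\mathrm{len}(I)$ bits,
\begin{equation}\label{eq:ent}
H(x_I\mid x_{I^c})=H(x)-H(x_{I^c})\ge\mathrm{len}(I)-C .
\end{equation}

Give each task the set of servers that make a genuine run of it. The two load constraints follow at once. Let $P_k$ and $R_k$ be the values produced and read, respectively, in the genuine runs of server $k$. Let $\Pi$ be the string of broadcast bits, padded with zeros to the maximum length. On $\Omega$, the pattern specifies whether each result obtained by $k$ is zero or a particular part of $P_k$. Consequently:
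\begin{itemize}
\item[(i)] each bit sent by $k$ is a function of $P_k$ and the earlier bits;
\item[(ii)] $R_k$ and the outputs declared by $k$ are functions of $(P_k,\Pi)$.
\end{itemize}

Suppose that some task has no genuine run, and take the last such task in topological order. Any one of its outgoing values is either a declared output or belongs to some $R_k$. By (i) and (ii), this value is a function of $(P_1,\dots,P_K)$, which does not contain it. This contradicts \eqref{eq:ent} for large $V$. So all the sets are nonempty.

For an intermediate value $z$, let $\mathcal T_z$ and $\mathcal S_z$ be the sets of its producer and consumer. Put $\mathcal U_z=\mathcal T_z\cup\mathcal S_z$ and $\gamma_z=|\mathcal S_z\setminus\mathcal T_z|/(|\mathcal U_z|-1)$. For $\mathcal D\subseteq\mathcal K$, let $Y_{\mathcal D}=(P_k,R_k:k\in\mathcal D)$. We claim that
\begin{equation}\label{eq:ind}
H(\Pi\mid Y_{\mathcal D})\ge\sum_{z:\,\mathcal U_z\cap\mathcal D=\emptyset}\gamma_z\,\mathrm{len}(z)-O(1),
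\end{equation}
where $O(1)$ is independent of $V$. We use induction on $a=K-|\mathcal D|$. For $a\le1$ the sum is zero. For $a\ge2$,
\begin{align}
(a-1)H(\Pi\mid Y_{\mathcal D})&\ge\sum_{k\notin\mathcal D}H(\Pi\mid Y_{\mathcal D},P_k)\nonumber\\
&=\sum_{k\notin\mathcal D}\Big[H(R_k\mid Y_{\mathcal D},P_k)+H(\Pi\mid Y_{\mathcal D\cup\{k\}})\Big].\label{eq:step}
\end{align}
To see the inequality, expand both sides bit by bit and fix the earlier bits, which determine the sender. If the sender is in $\mathcal D$, all terms vanish by (i). Otherwise the term of the sender vanishes, and each of the other $a-1$ terms is at most the entropy of the bit given $Y_{\mathcal D}$. Padding bits contribute nothing. The equality follows from (ii).

Apply \eqref{eq:ent} to the first terms in \eqref{eq:step} and the induction hypothesis to the second. A value $z$ with $\mathcal U_z\cap\mathcal D=\emptyset$ receives the coefficient
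\[
|\mathcal S_z\setminus\mathcal T_z|+(a-|\mathcal U_z|)\gamma_z=(a-1)\gamma_z ,
\]
which proves \eqref{eq:ind}. Take $\mathcal D=\emptyset$, divide by $N^2V$, and let $V\to\infty$.
\end{proof}

Next we replace the sets by numbers. The difficulty is that a scheme may concentrate the overlaps $\mathcal A_u\cap\mathcal A_v$ on the producers with few copies, whose values are the most expensive to send.

\begin{lemma}\label{le:numbers}
If $((p_v),L)$ is achievable and $\max_vp_v\le p<1$, then some $X\in\mathcal X$ satisfies $\E X_v\le Kp_v$ for all $v$ and $L\ge(1-p)^3\Phi(X)$.
\end{lemma}

\begin{proof}
Take the sets of Lemma~\ref{le:sets}. Remove the lowest probability mass $p$ from the distribution of $|\mathcal A_v|$ and renormalize. Let the $Z_v$ be independent with the resulting distributions. The event $k\notin\mathcal A_u$ has probability at least $1-p$. Hence every nonnegative nonincreasing function $f$ satisfies
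\[
\E\big[\mathbf 1\{k\notin\mathcal A_u\}f(|\mathcal A_u|)\big]\ge(1-p)\,\E f(Z_u).
\]
Conditioning on $\mathcal A_v$ and applying this to each $k\in\mathcal A_v$ gives
\begin{align}
\E\frac{|\mathcal A_v\setminus\mathcal A_u|}{|\mathcal A_u\cup\mathcal A_v|-1}
&\ge\E\sum_{k\in\mathcal A_v}\frac{\mathbf 1\{k\notin\mathcal A_u\}}{|\mathcal A_u|+|\mathcal A_v|-1}\nonumber\\
&\ge(1-p)\,\E\frac{|\mathcal A_v|}{Z_u+|\mathcal A_v|-1}
\ge(1-p)^2\,\E\frac{Z_v}{Z_u+Z_v-1}.\label{eq:trim}
\end{align}

The $Z_v$ may violate the storage constraint, so we thin them. Independently for each $v$, let $X_v-1$ be binomial with parameters $Z_v-1$ and $1-p$. Then
\[
\E X_v=1+(1-p)\,\E(Z_v-1)\le\E|\mathcal A_v|\le\min\{m,Kp_v\}.
\]
Given $Z_u=r$ and $Z_v=s$, we have $X_v\le s$, and $X_u+X_v-2$ is binomial with parameters $r+s-2$ and $1-p$. A binomial variable $B$ with parameters $n$ and $q$ satisfies $\E\frac1{1+B}=\frac{1-(1-q)^{n+1}}{(n+1)q}$. Therefore
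\[
\E\Big[\frac{X_v}{X_u+X_v-1}\,\Big|\,Z_u=r,\,Z_v=s\Big]\le\frac{s}{(1-p)(r+s-1)} .
\]
Together with \eqref{eq:sets} and \eqref{eq:trim}, this proves the lemma.
\end{proof}

In particular $L^*(p)\ge(1-p)^3\Phi^*$. To deduce Corollary~\ref{co:depth}, take $X$ attaining $\Phi^*$, and condition each $X_v$ on the event $X_v\le2m$, which has probability at least $1/2$. This multiplies $\Phi$ by at most $4$. So some realization $(r_v)$ in $[1,2m]$ has $\Phi\le4\Phi^*$. Edges with $r_v\ge\eta r_u$ cost at least $\eta/2$, and thus have total volume at most $8\Phi^*/\eta$. A path of other edges has length at most $\ln(2m)/\ln(1/\eta)$. This proves \eqref{eq:del}. The equivalence follows by taking $\eta=\sqrt{L^*(p)/W}$ in the lower bound, and by noting that $m^{1/k}\to\infty$ when $k=o(\ln m)$.

\subsection{Lower bound on the execution time}

For the family $X$ of Lemma~\ref{le:numbers},
\begin{equation}\label{eq:time}
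T\ge\sum_vc_v\frac{\E X_v}K+c_{\rm s}(1-p)^3\Phi(X)\ge(1-p)^3\Psi^* .
\end{equation}
This completes the proof of Theorem~\ref{th:main}.

For Corollary~\ref{co:gp}, it suffices to consider tuples with $T\le\Gamma$. Since $\Gamma\to0$, they have $p\triangleq\max_vp_v\to0$, and $\Phi(X)\to0$ in \eqref{eq:time}. Fix $0<\delta<1/2$. Obtain independent variables $X'_v$ by removing the lowest and the highest mass $\delta$ from $X_v$ and renormalizing.

For an edge $(u,v)$, let $r$ be the least value of $X'_u$ and $s$ the largest value of $X'_v$. Then $\E[X_v/(X_u+X_v)]\ge\delta^2s/(r+s)$, so $s/r\to0$. Put $\rho_v=\exp(\E\ln X'_v)$. By Jensen's inequality,
\[
\E\frac{X_v}{X_u+X_v-1}\ge(1-2\delta)^2(1-o(1))\,\E\frac{X'_v}{X'_u}\ge(1-2\delta)^2(1-o(1))\frac{\rho_v}{\rho_u},
\]
and $1\le\rho_v\le\E X_v/(1-2\delta)$. The numbers $r_v=\max\{1,(1-2\delta)\rho_v\}$ satisfy $1\le r_v\le\E X_v\le m$ and $\rho_v/\rho_u\ge(1-2\delta)r_v/r_u$. So \eqref{eq:time} gives $T\ge(1-2\delta)^3(1-o(1))\Gamma$. Letting $\delta\to0$ proves Corollary~\ref{co:gp}.

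\subsection{Lower bounds for the harmonic dataflow}

The next lemma shows that on $G_J$ the savings on edges along which the replication falls are almost cancelled by the losses on edges along which it rises.

\begin{lemma}\label{le:hilbert}
Let $\sigma>0$, and let $\varphi_0,\dots,\varphi_J$ be real random variables, possibly dependent, with $\E\varphi_i^2\le\sigma^2$. Then
\begin{equation}
\Big|\sum_{i<j}\frac1{j-i}\,\E\tanh\frac{\varphi_i-\varphi_j}2\Big|\le(J+1)\big(1+\ln(1+2\sigma)\big).
\end{equation}
\end{lemma}

\begin{proof}
Hilbert's inequality \cite{MV} states that $|\sum_{i\ne j}b_ia_j/(j-i)|\le\pi\|a\|_2\|b\|_2$ for real vectors $a$ and $b$. For $t>0$, take $a_i=\cos t\varphi_i$ and $b_i=\sin t\varphi_i$. The sum then equals $\sum_{i<j}\sin(t(\varphi_i-\varphi_j))/(j-i)$. Put $n=J+1$. Since $\|a\|_2^2+\|b\|_2^2=n$ and $\E\|b\|_2^2\le nt^2\sigma^2$, we have
\[
\E\,\|a\|_2\|b\|_2\le n\min\{1/2,\,t\sigma\}.
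\]
We now use the identity \cite[3.981.1]{GR}
\[
\tanh\frac y2=2\int_0^\infty\frac{\sin ty}{\sinh\pi t}\,dt .
\]
It bounds the expression in the lemma by
\[
2\pi n\int_0^\infty\frac{\min\{1/2,t\sigma\}}{\sinh\pi t}\,dt
\le2\pi n\int_0^{1/(2\sigma)}\frac\sigma\pi\,dt+\pi n\int_{1/(2\sigma)}^\infty\frac{dt}{\sinh\pi t}
=n+n\ln\coth\frac\pi{4\sigma}.
\]
Finally, $\coth x\le1+1/x$ and $4/\pi<2$.
\end{proof}

We will also use that, if $Z\ge1$ and $\E Z\le m$, then
\begin{equation}\label{eq:log}
\E\ln^2Z\le\E(1+\ln Z)^2\le(1+\ln m)^2,
\end{equation}
because $(1+\ln z)^2$ is increasing and concave for $z\ge1$.

\subsubsection{Proof of Theorem~\ref{th:worst}(a)}
Let $X\in\mathcal X$ and $\varphi_i=\ln(2X_i-1)$. Then
\[
\frac{X_j}{X_i+X_j-1}=\frac12+\frac1{2(X_i+X_j-1)}-\frac12\tanh\frac{\varphi_i-\varphi_j}2 .
\]
By Jensen's inequality, the first two terms together have expectation at least $m/(2m-1)$. By \eqref{eq:log}, Lemma~\ref{le:hilbert} applies with $\sigma=2+\ln m$. Hence, on $G_J$,
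\begin{equation}
\frac{\Phi^*}W\ge\frac m{2m-1}-\frac{1+\ln(5+2\ln m)}{2h}.
\end{equation}
Apply Theorem~\ref{th:main} and let $J\to\infty$.

\subsubsection{Proof of Theorem~\ref{th:uncoded}}
Take the sets of Lemma~\ref{le:sets}, for any dataflow. Give the servers independent exponential clocks of mean one, and let $\tau(\mathcal A)$ be the earliest clock in $\mathcal A$. Form an uncoded scheme by running each task only at the earliest server of its set. Its peak loads are at most $(p_v)$.

For $e=(u,v)$, put $y_e=\ln\tau(\mathcal A_u)-\ln\tau(\mathcal A_v)$. The expected load of the uncoded scheme is $\sum_ew_e\Pr(y_e\ne0)$, so some realization of the clocks gives a load $L_{\rm unc}$ no larger than this. On the other hand,
\[
\Pr(y_e>0)=\E\frac{|\mathcal A_v\setminus\mathcal A_u|}{|\mathcal A_u\cup\mathcal A_v|},\qquad
2\Pr(y_e>0)=\Pr(y_e\ne0)+\E\sgn y_e .
\]
Thus \eqref{eq:sets} gives
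\begin{equation}\label{eq:drift}
2L\ge L_{\rm unc}+\sum_ew_e\,\E\sgn y_e .
\end{equation}

To bound the last sum, we show that a nonzero $y_e$ is rarely small. Condition on the two sets and on $y_e>0$, and let $\ell=|\mathcal A_u\cup\mathcal A_v|$. By memorylessness, $\tau(\mathcal A_v)=E_1/\ell$ and $\tau(\mathcal A_u)=E_1/\ell+E_2/|\mathcal A_u|$, where $E_1$ and $E_2$ are independent exponentials of mean one. So $y_e\ge\ln(1+E_2/E_1)$. The right side is itself exponential of mean one, since $\Pr(1+E_2/E_1>x)=1/x$ for $x\ge1$. The case $y_e<0$ is symmetric. Hence, for all $\delta,h>0$,
\begin{gather}
\Pr(0<|y_e|<\delta)\le\delta,\label{eq:gap}\\
\E\Big|\sgn y_e-\tanh\frac{hy_e}2\Big|\le\E\big[2e^{-h|y_e|}\mathbf 1\{y_e\ne0\}\big]\le\frac2{h+1}.\label{eq:smooth}
\end{gather}

Now consider $G_J$, and put $\varphi_i=h\ln\tau(\mathcal A_i)$. The variable $\tau(\mathcal A_i)$ is distributed as $E_1/|\mathcal A_i|$, and $\E\ln^2E_1<4$. By \eqref{eq:log} and Minkowski's inequality, Lemma~\ref{le:hilbert} applies with $\sigma=h(3+\ln m)$. With \eqref{eq:smooth} and $J+1=W/h$, this gives $\sum_ew_e\,\E\sgn y_e\ge-\Delta W$. Substituting in \eqref{eq:drift} proves \eqref{eq:two}.

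For the sparse dataflow, assume $\varepsilon<1$, and let $\delta=\varepsilon/12$ and $k=\lceil\delta^{-1}\ln(m/\delta^2)\rceil+1$. For any map $g:\{0,\dots,J\}\to\{1,\dots,k\}$, Lemma~\ref{le:hilbert} with $\varphi_i=hg(i)$ shows that, for large $J$,
\[
\frac1{(J+1)h}\sum_{i<j}\frac{\sgn(g(i)-g(j))}{j-i}\ge-2e^{-h}-\frac{1+\ln(1+2hk)}h\ge-\delta .
\]
Sample $\lceil2\delta^{-2}((J+1)\ln k+1)\rceil=O_\varepsilon(J\ln\ln(3m))$ edges of $G_J$ independently, with probabilities proportional to their volumes. By Hoeffding's inequality and a union bound over the $k^{J+1}$ maps, there is a sample on which the average of $\sgn(g(i)-g(j))$ is at least $-2\delta$ for every $g$. Use this sample as the dataflow, with multiplicities as volumes.

Given a scheme for this dataflow, clip $\ln\tau(\mathcal A_i)$ to $[\ln(\delta/m),\ln(1/\delta)]$, divide by $\delta$, and round down. After a shift, this defines a random map $g$ into $\{1,\dots,k\}$. Each variable is clipped with probability at most $2\delta$, because $\Pr(\tau(\mathcal A_i)<\delta/m)\le\delta\,\E|\mathcal A_i|/m$ and $\Pr(\tau(\mathcal A_i)>1/\delta)\le e^{-1/\delta}$. By \eqref{eq:gap}, for $e=(i,j)$ we have $\sgn y_e=\sgn(g(i)-g(j))$ except with probability at most $5\delta$. So the sum in \eqref{eq:drift} is at least $-(2\delta+10\delta)W=-\varepsilon W$, as required.

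\subsubsection{Proof of Theorem~\ref{th:worst}(b)}
The lower bound is trivial if $\theta\ge1$. Otherwise $J>\ln m$, so $J\to\infty$, and $h=\ln J+O(1)$ gives $\Delta=\theta+O(\ln\ln J/\ln J)=\theta+o(1)$. The dataflow $G_J$ has depth $J$, and \eqref{eq:unc} and \eqref{eq:two} yield
\[
\frac{L^*(p)}W\ge\frac{1-p-\Delta}2=\frac{1-p-\theta}2-o(1).
\]
This completes the proof.

\begin{thebibliography}{99}
\bibitem{Dryad} M.~Isard, M.~Budiu, Y.~Yu, A.~Birrell, and D.~Fetterly, ``Dryad: Distributed data-parallel programs from sequential building blocks,'' in \emph{Proc. EuroSys}, 2007.
\bibitem{Spark} M.~Zaharia \emph{et al.}, ``Resilient distributed datasets: A fault-tolerant abstraction for in-memory cluster computing,'' in \emph{Proc. NSDI}, 2012.
\bibitem{Li} S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, 2018.
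\bibitem{Yu} Q.~Yu, S.~Li, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``How to optimally allocate resources for coded distributed computing?'' arXiv:1702.07297, 2017.
\bibitem{Cao} S.-J. Cao, L.~Yi, H.~Chen, and Y.~Wu, ``Optimal coding scheme and resource allocation for distributed computation with limited resources,'' arXiv:2102.01443, 2021.
\bibitem{Woolsey} N.~Woolsey, R.-R. Chen, and M.~Ji, ``A combinatorial design for cascaded coded distributed computing on general networks,'' arXiv:2008.00581, 2020.
\bibitem{Cheng} M.~Cheng, Y.~Wu, X.~Li, and D.~Wu, ``Asymptotically optimal coded distributed computing via combinatorial designs,'' arXiv:2302.05826, 2023.
\bibitem{Zhang} M.~Zhang, Y.~Wu, M.~Cheng, and D.~Wu, ``Order optimal cascaded code distributed computing with low complexity and improved flexibility,'' arXiv:2307.14927, 2023.
\bibitem{Multi} S.~Li, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Coded distributed computing: Straggling servers and multistage dataflows,'' in \emph{Proc. Allerton Conf.}, 2016.
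\bibitem{Umbrella} P.~Krishnan, L.~Natarajan, and V.~Lalitha, ``An umbrella converse for data exchange: Applied to caching, computing, and shuffling,'' arXiv:2010.10459, 2020.
\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiterminal channel models,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, 2008.
\bibitem{Valiant} L.~G. Valiant, ``Graph-theoretic arguments in low-level complexity,'' in \emph{Proc. MFCS}, 1977.
\bibitem{EGS} P.~Erd\H{o}s, R.~L. Graham, and E.~Szemer\'edi, ``On sparse graphs with dense long paths,'' \emph{Comput. Math. Appl.}, vol.~1, 1975.
\bibitem{CMM} M.~Charikar, K.~Makarychev, and Y.~Makarychev, ``On the advantage over random for maximum acyclic subgraph,'' in \emph{Proc. FOCS}, 2007.
\bibitem{GMR} V.~Guruswami, R.~Manokaran, and P.~Raghavendra, ``Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph,'' in \emph{Proc. FOCS}, 2008.
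\bibitem{KP} S.~Kwapie\'n and A.~Pe\l czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Math.}, vol.~34, 1970.
\bibitem{Broder} A.~Z. Broder, ``On the resemblance and containment of documents,'' in \emph{Proc. Compression and Complexity of Sequences}, 1997.
\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan, ``Hilbert's inequality,'' \emph{J. London Math. Soc. (2)}, vol.~8, 1974.
\bibitem{GR} I.~S. Gradshteyn and I.~M. Ryzhik, \emph{Table of Integrals, Series, and Products}, 7th ed. Academic Press, 2007.
\end{thebibliography}

\end{document}
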